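# Why Is the Regularized Efficient Portfolio Efficient? A Short Proof under Normal Returns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Zhou, and Zhou (2024) show that an $\ell_1$-constrained regression of a constant on excess returns yields an asymptotically mean-variance efficient portfolio. We give a short, self-contained proof under their assumptions: i.i.d. normal returns; bounded means, variances, and maximum Sharpe ratio; a fixed $\ell_1$ constraint that the efficient portfolio satisfies; and $\log(N)/T\to0$. The proof rests on the normal moment generating function and Jensen's inequality. It needs no tail bound for squares or products of returns, no Bernstein inequality, and no error bound for the sample covariance matrix. It also bounds the expected utility loss by an explicit multiple of $\sqrt{\log(2N)/T}$.

***JEL classification*: G11; C13; C58**

***Keywords*: Mean-variance efficiency, LASSO, Persistence, Symmetrization, Sharpe ratio**

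## 1 Introduction

Efficient portfolio weights can be read off a regression of a constant on excess returns (Britten-Jones, 1999). When the number of assets $N$ exceeds the sample size $T$, this regression has to be regularized. Luo, Zhou, and Zhou (2024, hereafter LZZ) constrain the $\ell_1$-norm of the weights and call the result the Regularized Efficient Portfolio (REP). Their Theorem 1 says that its expected return, volatility, Sharpe ratio, and expected utility approach those of the efficient portfolio. It assumes normal returns, bounded parameters, a constraint that admits the efficient portfolio, and $\log(N)/T\to0$.

In this paper, we prove that theorem in full, under the same assumptions, by a more elementary argument.

Our first contribution is to remove the step on which the earlier proofs depend, namely showing that about $N^2$ sample second moments are accurate simultaneously. We compare the estimation sample with an independent copy. Under normality, their sum and difference are independent, so the gap between out-of-sample and in-sample loss is linear in a normal vector once the sum is given. The random variance of this linear term can be charged to the independent copy, where only its expectation is needed. One evaluation of the normal moment generating function then completes the estimate.

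Our second contribution is a finite-sample bound with an explicit constant. It controls all four performance measures at once, including the Sharpe ratio when the efficient portfolio's volatility tends to zero.

Our study draws on two strands of literature. The first concerns least squares under an $\ell_1$ constraint. The shortest earlier route to the theorem that we know is the persistence argument of Greenshtein and Ritov (2004), which is reviewed in Zhou, Lafferty, and Wasserman (2007). Fan, Zhang, and Yu (2012) develop its portfolio counterpart. The proof in LZZ follows Chatterjee (2013) and Ao, Li, and Zheng (2019). Viewing the problem as a choice of convex combination is standard in the aggregation literature (Juditsky and Nemirovski, 2000; Lecué, 2013). We take from this strand both the comparison of in-sample losses and the reduction to pairs of assets.

The second strand concerns symmetrization. Passing to the sum and difference of two normal samples is a classical decoupling device (Arcones and Giné, 1993; van Handel, 2016, Lemma 5.2). Cancelling a conditional variance with a negative quadratic term is the offset method of Liang, Rakhlin, and Sridharan (2015). Panchenko (2003) uses variance terms that involve an independent copy, and Rudelson (1999) controls a random variance through the very deviation being estimated. None of these devices is ours. What we add is the particular offset in equation (8), which lets them work in a single step and which we have not found in earlier work.

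The rest of the paper proceeds as follows. Section 2 states the results and compares the proofs. Section 3 concludes. The appendices contain all proofs and rely on none of the papers cited above.

## 2 Methodology

This section first reduces portfolio performance to a regression loss. It then rewrites the constraint, explains how our argument differs from earlier ones, and states the theorem.

### 2.1 Regression Loss and Portfolio Performance

Let $\boldsymbol r$ be the vector of $N$ excess returns, with mean $\boldsymbol\mu$ and invertible covariance matrix $\boldsymbol\Sigma=(\sigma_{jk})$. For risk aversion $\gamma>0$, the efficient portfolio is

$$
\boldsymbol\omega^\star=\frac{\boldsymbol\Sigma^{-1}\boldsymbol\mu}{\gamma(1+\zeta)},\qquad \zeta=\boldsymbol\mu'\boldsymbol\Sigma^{-1}\boldsymbol\mu .
$$

A portfolio $\boldsymbol\omega$ has expected return $m(\boldsymbol\omega)=\boldsymbol\mu'\boldsymbol\omega$, volatility $\sigma(\boldsymbol\omega)=\sqrt{\boldsymbol\omega'\boldsymbol\Sigma\boldsymbol\omega}$, and Sharpe ratio $SR(\boldsymbol\omega)=m(\boldsymbol\omega)/\sigma(\boldsymbol\omega)$, with $SR(\boldsymbol 0)=0$. Its expected quadratic utility and regression loss are

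$$
U(\boldsymbol\omega)=\mathbb E\Big[\boldsymbol\omega'\boldsymbol r-\frac\gamma2(\boldsymbol\omega'\boldsymbol r)^2\Big],\qquad
Q(\boldsymbol\omega)=\mathbb E\Big(\frac1\gamma-\boldsymbol\omega'\boldsymbol r\Big)^2 .
$$

For an estimated portfolio, these functions are evaluated at the realized weights. Define the distance to the efficient portfolio by

$$
d(\boldsymbol\omega)=\sqrt{m(\boldsymbol\omega-\boldsymbol\omega^\star)^2+\sigma(\boldsymbol\omega-\boldsymbol\omega^\star)^2}.
$$

**Proposition 1.** *For every portfolio $\boldsymbol\omega$,*

$$
d(\boldsymbol\omega)^2=Q(\boldsymbol\omega)-Q(\boldsymbol\omega^\star)=\frac2\gamma\big[U(\boldsymbol\omega^\star)-U(\boldsymbol\omega)\big]. \tag{1}
$$

*Moreover, $|m(\boldsymbol\omega)-m(\boldsymbol\omega^\star)|$ and $|\sigma(\boldsymbol\omega)-\sigma(\boldsymbol\omega^\star)|$ are at most $d(\boldsymbol\omega)$, and*

$$
|SR(\boldsymbol\omega)-SR(\boldsymbol\omega^\star)|\le 2\gamma(1+\zeta)\,d(\boldsymbol\omega). \tag{2}
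$$

It is therefore enough to bound the excess regression loss.

### 2.2 Geometric Interpretation of the Constraint

Let $\boldsymbol R$ be the $T\times N$ matrix of observed returns, and let $\boldsymbol 1$ be the vector of $T$ ones. Throughout, $\|\cdot\|$ is the Euclidean norm, and a single subscript on a matrix denotes a *column*. Given a radius $\tilde\lambda>0$, the REP $\widetilde{\boldsymbol\omega}$ is any measurable solution of

$$
\min_{\boldsymbol\omega}\ \|\gamma^{-1}\boldsymbol 1-\boldsymbol R\boldsymbol\omega\|^2\quad\text{subject to}\quad\|\boldsymbol\omega\|_1\le\tilde\lambda. \tag{3}
$$

The feasible set has $2N$ vertices, each a long or short position of size $\tilde\lambda$ in one asset. Collect their residuals in the $T\times 2N$ matrix $\boldsymbol X$ with columns

$$
\boldsymbol X_j=\gamma^{-1}\boldsymbol 1-\tilde\lambda\boldsymbol R_j,\qquad
\boldsymbol X_{N+j}=\gamma^{-1}\boldsymbol 1+\tilde\lambda\boldsymbol R_j,\qquad j=1,\dots,N. \tag{4}
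$$

Every feasible $\boldsymbol\omega$ is an average of the vertices. Explicitly, let

$$
p_j=\frac{\max(\omega_j,0)}{\tilde\lambda}+c,\qquad p_{N+j}=\frac{\max(-\omega_j,0)}{\tilde\lambda}+c,\qquad c=\frac{1-\|\boldsymbol\omega\|_1/\tilde\lambda}{2N}.
$$

These weights form a probability vector $\boldsymbol p(\boldsymbol\omega)$, and for every return matrix $\boldsymbol R$,

$$
\gamma^{-1}\boldsymbol 1-\boldsymbol R\boldsymbol\omega=\boldsymbol X\boldsymbol p(\boldsymbol\omega). \tag{5}
$$

The question becomes how much one can overfit by choosing an average of $2N$ normal columns.

### 2.3 Relation with Other Proofs

LZZ first bound the in-sample error, which they split into several normal, chi-square, and product terms. They then transfer that bound out of sample. Their appendix imports four maximal inequalities.

The Greenshtein–Ritov argument is considerably shorter. It bounds the excess loss by the largest entrywise error in the sample second-moment matrix of $(1/\gamma,\boldsymbol r')'$. The difficulty then lies in bounding that error. For normal returns, one shows that products of correlated, noncentered normal variables are sub-exponential, applies Bernstein's inequality to their averages, and takes a union bound. Wellner (2008) gives persistence proofs that use Nemirovski's inequality or bracketing entropy instead.

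Our proof retains a maximum over pairs but needs no concentration theory for products. Each variable in our maximum is conditionally normal, with a negative mean proportional to its variance. Its exponential moment is therefore at most one, however large that variance is. The price is that we use exact normality, as the theorem allows, whereas the Bernstein route also covers sub-Gaussian returns.

### 2.4 LASSO-regularized Regression

In the theorem, $\boldsymbol\mu$ and $\boldsymbol\Sigma$ may change with $N$, while $\gamma$, $M$, $L$, $\lambda$, and $\tilde\lambda$ are fixed positive constants.

**Theorem 1.** *Consider the following assumptions:*

**A1**: *The rows of $\boldsymbol R$ are i.i.d. $N(\boldsymbol\mu,\boldsymbol\Sigma)$;*

**A2**: *$\zeta\le M$ and $\max_j|\mu_j|\le M$;*

**A3**: *$\max_j\sigma_{jj}\le L$;*

**A4**: *$\|\boldsymbol\omega^\star\|_1\le\lambda\le\tilde\lambda$;*

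**A5**: *$N,T\to\infty$ with $\log(N)/T\to0$.*

*Under A1–A4, for all $N$ and $T$, the REP satisfies*

$$
\mathbb E\,d(\widetilde{\boldsymbol\omega})^2\le 9K\sqrt{\frac{\log(2N)}{T}},\qquad K=\Big(\frac1\gamma+\tilde\lambda M\Big)^2+\tilde\lambda^2L. \tag{6}
$$

*If A5 also holds, then*

$$
|\boldsymbol\mu'\widetilde{\boldsymbol\omega}-\boldsymbol\mu'\boldsymbol\omega^\star|\xrightarrow{P}0,\qquad
\Big|\sqrt{\widetilde{\boldsymbol\omega}'\boldsymbol\Sigma\widetilde{\boldsymbol\omega}}-\sqrt{(\boldsymbol\omega^\star)'\boldsymbol\Sigma\boldsymbol\omega^\star}\Big|\xrightarrow{P}0,
$$

*and both $SR(\widetilde{\boldsymbol\omega})-SR(\boldsymbol\omega^\star)$ and $U(\widetilde{\boldsymbol\omega})-U(\boldsymbol\omega^\star)$ converge to zero in probability.*

The part under A5 is Theorem 1 of LZZ. Three points deserve comment.

First, (6) contains the rate that LZZ derive in their equation (B.59), which concerns $\mathbb E\,\sigma(\widetilde{\boldsymbol\omega}-\boldsymbol\omega^\star)^2$. The order $\sqrt{\log(N)/T}$ applies to the squared distance and to the utility loss. For the errors in expected return and volatility themselves, both their proof and ours give $(\log(N)/T)^{1/4}$. Their text also quotes the faster order for these two errors. That claim is not part of their theorem, and we do not make it.

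Second, LZZ obtain the Sharpe ratio by continuous mapping, which requires $\sigma(\boldsymbol\omega^\star)$ to stay away from zero. Inequality (2) needs no such condition.

Third, the proof uses only that $\|\widetilde{\boldsymbol\omega}\|_1\le\tilde\lambda$ and that $\widetilde{\boldsymbol\omega}$ fits the sample at least as well as $\boldsymbol\omega^\star$. It thus also covers any data-driven radius that lies in $[\lambda,\tilde\lambda]$.

#### 2.4.1 No Risk-free Asset Case

Following LZZ, let $r_0$ be the return on a basis asset, and let $\check{\boldsymbol r}$ contain the other $N$ returns in excess of $r_0$. A fully invested portfolio earns $r_0+\boldsymbol\omega'\check{\boldsymbol r}$. The optimal weight $\check{\boldsymbol\omega}^\star$ minimizes $\mathbb E(1/\gamma-r_0-\boldsymbol\omega'\check{\boldsymbol r})^2$. The estimator $\check{\boldsymbol\omega}$ minimizes the sample analog subject to $\|\boldsymbol\omega\|_1\le\tilde\lambda$.

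**Corollary 1.** *Suppose that the observations of $(r_0,\check{\boldsymbol r})$ are i.i.d. normal, that $\mathbb Er_0^2$ and all $\mathbb E\check r_j^2$ are at most a constant $B$, that $\|\check{\boldsymbol\omega}^\star\|_1\le\tilde\lambda$, and that A5 holds. Then the differences in expected return and in volatility between the estimated and optimal portfolios converge to zero in probability.*

This is the conclusion of Theorem C.1 in LZZ. The bound on $\mathbb Er_0^2$ is not among their listed assumptions, but their proof treats the mean and variance of $r_0$ as constants in (C.97).

## 3 Conclusion

Under A1–A5, the efficiency of the REP follows from three facts. The excess regression loss controls portfolio performance. Every feasible residual is an average of $2N$ normal columns. Finally, choosing such an average from the data overfits the mean squared loss by at most $9K\sqrt{\log(2N)/T}$ in expectation. The last fact needs only an independent copy of the sample, the normal moment generating function, and Jensen's inequality.

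# Appendices

## A Proof of Proposition 1

*Proof.* Write $\boldsymbol\Delta=\boldsymbol\omega-\boldsymbol\omega^\star$ and $d=d(\boldsymbol\omega)$. Since $(\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu')\boldsymbol\omega^\star=\boldsymbol\mu/\gamma$, the residual $1/\gamma-\boldsymbol r'\boldsymbol\omega^\star$ is orthogonal to $\boldsymbol r$. Hence $Q(\boldsymbol\omega)-Q(\boldsymbol\omega^\star)=\mathbb E(\boldsymbol\Delta'\boldsymbol r)^2=d^2$. Together with $U=1/(2\gamma)-\gamma Q/2$, this gives (1). The bounds on expected return and volatility hold because $m$ is linear and $\sigma$ is a norm.

For (2), let $\kappa=\gamma(1+\zeta)$, so that $\boldsymbol\mu=\kappa\boldsymbol\Sigma\boldsymbol\omega^\star$ and $SR(\boldsymbol\omega^\star)=\kappa\sigma(\boldsymbol\omega^\star)$. For $\boldsymbol\omega\ne\boldsymbol 0$, the Cauchy–Schwarz inequality gives

$$
\kappa\sigma(\boldsymbol\omega^\star)\ \ge\ SR(\boldsymbol\omega)=\kappa\,\frac{\boldsymbol\omega'\boldsymbol\Sigma(\boldsymbol\omega-\boldsymbol\Delta)}{\sigma(\boldsymbol\omega)}\ \ge\ \kappa\big[\sigma(\boldsymbol\omega)-d\big]\ \ge\ \kappa\big[\sigma(\boldsymbol\omega^\star)-2d\big].
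$$

For $\boldsymbol\omega=\boldsymbol 0$, the gap is $\kappa\sigma(\boldsymbol\Delta)\le\kappa d$. □

## B Proof of Theorem 1

### B.1 Lemma

**Lemma 1.** *Let $\boldsymbol X$ be a $T\times n$ matrix, $n\ge2$, whose rows are i.i.d. normal vectors with any mean and any, possibly singular, covariance. Suppose that $\mathbb EX_{tj}^2\le K$ for all $t$ and $j$, where $K>0$. Let $\boldsymbol p$ be a random probability vector, and let $\boldsymbol X^\circ$ be a copy of $\boldsymbol X$ independent of $(\boldsymbol X,\boldsymbol p)$. Then*

$$
\mathbb E\|\boldsymbol X^\circ\boldsymbol p\|^2\le\mathbb E\|\boldsymbol X\boldsymbol p\|^2+9K\sqrt{T\log n}.
$$

*Proof.* Put $\varepsilon=3\sqrt{\log(n)/T}$. Because $\boldsymbol p$ is independent of $\boldsymbol X^\circ$,

$$
\mathbb E\sum_jp_j\|\boldsymbol X_j^\circ\|^2\le KT. \tag{7}
$$

If $\varepsilon>1$, convexity and (7) give $\mathbb E\|\boldsymbol X^\circ\boldsymbol p\|^2\le\varepsilon KT=3K\sqrt{T\log n}$, which suffices. So assume $\varepsilon\le1$.

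Let $\boldsymbol S=(\boldsymbol X^\circ+\boldsymbol X)/2$ and $\boldsymbol D=(\boldsymbol X^\circ-\boldsymbol X)/2$. These matrices are jointly normal and uncorrelated, hence independent. The rows of $\boldsymbol D$ are i.i.d. and centered, and each entry has variance at most $K/2$. Define

$$
Z_{ij}=(4\boldsymbol D_i-2\varepsilon\boldsymbol D_j)'\boldsymbol S_j-\varepsilon\|\boldsymbol S_j\|^2,\qquad 1\le i,j\le n. \tag{8}
$$

(1). Since $\|\boldsymbol X_j^\circ\|^2=\|\boldsymbol S_j+\boldsymbol D_j\|^2\ge\|\boldsymbol S_j\|^2+2\boldsymbol D_j'\boldsymbol S_j$, we have $4\boldsymbol D_i'\boldsymbol S_j\le Z_{ij}+\varepsilon\|\boldsymbol X_j^\circ\|^2$. Therefore

$$
\|\boldsymbol X^\circ\boldsymbol p\|^2-\|\boldsymbol X\boldsymbol p\|^2=\sum_{i,j}p_ip_j\,4\boldsymbol D_i'\boldsymbol S_j\le\max_{i,j}Z_{ij}+\varepsilon\sum_jp_j\|\boldsymbol X_j^\circ\|^2. \tag{9}
$$

(2). For each fixed $(i,j)$, the vector $4\boldsymbol D_i-2\varepsilon\boldsymbol D_j$ is independent of $\boldsymbol S$. Its entries are i.i.d. centered normal, with variance at most $(4+2\varepsilon)^2K/2\le18K$. With $s=\varepsilon/(9K)$, the normal moment generating function gives

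$$
\mathbb E\big(e^{sZ_{ij}}\mid\boldsymbol S\big)\le\exp\big\{(9Ks^2-s\varepsilon)\|\boldsymbol S_j\|^2\big\}=1 .
$$

By Jensen's inequality,

$$
\mathbb E\max_{i,j}Z_{ij}\le\frac1s\log\sum_{i,j}\mathbb Ee^{sZ_{ij}}\le\frac{18K\log n}{\varepsilon}. \tag{10}
$$

By (7) and (10), the right side of (9) has expectation at most $18K\log(n)/\varepsilon+\varepsilon KT=9K\sqrt{T\log n}$. □

### B.2 Proof of Theorem 1

*Proof.* Take $\boldsymbol X$ from (4) and $\boldsymbol p=\boldsymbol p(\widetilde{\boldsymbol\omega})$. By A1–A3, the rows of $\boldsymbol X$ are i.i.d. normal and $\mathbb EX_{tj}^2\le K$. Construct $\boldsymbol X^\circ$ in the same way from a copy of $\boldsymbol R$ that is independent of $(\boldsymbol R,\widetilde{\boldsymbol\omega})$. Applying (5) to this copy and conditioning on $\widetilde{\boldsymbol\omega}$ gives

$$
\mathbb E\|\boldsymbol X^\circ\boldsymbol p\|^2=T\,\mathbb EQ(\widetilde{\boldsymbol\omega}).
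$$

By A4, $\boldsymbol\omega^\star$ is feasible in (3), so

$$
\mathbb E\|\boldsymbol X\boldsymbol p\|^2\le\mathbb E\|\gamma^{-1}\boldsymbol 1-\boldsymbol R\boldsymbol\omega^\star\|^2=T\,Q(\boldsymbol\omega^\star).
$$

Lemma 1 with $n=2N$ and identity (1) now give (6). Under A5, Markov's inequality yields $d(\widetilde{\boldsymbol\omega})\xrightarrow{P}0$. The four limits follow from Proposition 1 and $\zeta\le M$. □

## C Proof of Corollary 1

*Proof.* Repeat Appendix B.2 with the columns of $\boldsymbol X$ given by the observations of $1/\gamma-r_0\mp\tilde\lambda\check r_j$. Their second moments are at most $K=[1/\gamma+(1+\tilde\lambda)\sqrt B]^2$. The expected excess loss is therefore at most $9K\sqrt{\log(2N)/T}$.

By the normal equations, the excess loss of a portfolio $\boldsymbol\omega$ is $\mathbb E[(\boldsymbol\omega-\check{\boldsymbol\omega}^\star)'\check{\boldsymbol r}]^2$. This is the second moment of the difference between the two portfolios' returns. It bounds both the squared difference of their means and the squared difference of their volatilities. Markov's inequality completes the proof. □
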